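# The Radius of Attraction of Purified Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

We ask how accurate initial beliefs must be to guarantee that smoothed fictitious play converges to a purified equilibrium when payoff perturbations have size $\varepsilon$. Fix any perturbation densities that are positive, smooth, and rapidly decreasing. In almost every finite game, an equilibrium's radius of attraction stays away from zero as $\varepsilon\to0$ if and only if the equilibrium is strict or has the $2\times2$ form of matching pennies. Every other equilibrium is either unstable or has a radius of exact order $\varepsilon^{3/2}$. For a given regular mixed equilibrium of a two-player game, the same alternative holds for an open dense set of densities, unless the game on its support is equivalent to a zero-sum game. *Journal of Economic Literature* Classification Numbers: C72, C73.

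## 1. INTRODUCTION

This paper asks which mixed equilibria can be justified by learning in populations whose members have nearly identical preferences. The learning rule is the smoothed fictitious play of Fudenberg and Kreps [4], in the large-population form of Ellison and Fudenberg [3]. Agents respond optimally to the historical average of play, and private payoff perturbations of size $\varepsilon$, as in Harsanyi [6], make their aggregate response continuous.

The literature points in two directions. Krishna and Sjöström [13] showed that exact fictitious play almost never converges cyclically to an equilibrium in which both players use more than two actions. Ellison and Fudenberg found that arbitrarily small perturbations make the totally mixed equilibrium locally stable in an open set of $3\times3$ games, and read this as support for complicated mixed equilibria. They closed with two questions. Might the basins of these equilibria shrink to nothing as $\varepsilon\to0$? And what happens in larger games?

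We measure a basin by its *radius of attraction* $r(\varepsilon)$, the distance from a stable purified equilibrium to the nearest initial belief that does not lead to it. Fix any perturbation densities that are positive, smooth, and rapidly decreasing; logit and probit choice are examples. Our main result, Proposition 3, says that in almost every finite game, with any number of players, the equilibria fall into three classes:

1. Strict equilibria, and equilibria in which just two players mix over two actions each as in matching pennies. For these, $r(\varepsilon)$ stays away from zero.
2. Locally stable equilibria in which just two players mix, over three or more actions each. For these, $r(\varepsilon)$ lies between two positive multiples of $\varepsilon^{3/2}$.
3. Equilibria that are unstable for all small $\varepsilon$.

Thus the radius vanishes in almost all of the $3\times3$ games that satisfy Ellison and Fudenberg's stability conditions. If convergence is required to survive a fixed error in beliefs, the boundary between two and three actions reappears. Proposition 4 identifies the exceptions that are robust to the choice of densities. A regular mixed equilibrium of a two-player game keeps a positive radius for an open set of densities exactly when the game on its support is equivalent to a zero-sum game.

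The exponent comes from a balance of two forces. Near a stable equilibrium, beliefs oscillate rapidly, and averaging the past damps the oscillations at rate one. With three or more actions there are several modes of oscillation. At distance $\rho$ from the equilibrium they amplify or damp one another at a rate of order $\rho^2/\varepsilon^3$. This interaction preserves volume, so it cannot damp all of them. At $\rho\approx\varepsilon^{3/2}$ it sustains a path that never converges. We also show that somewhat farther out, nearly all initial beliefs are carried away from the equilibrium. We do not claim that these beliefs never return, so the results concern the radius of the basin and not its total volume.

Hofbauer and Sandholm [10] and Hofbauer and Hopkins [9] proved global convergence in zero-sum games, and Section 3 adapts their Lyapunov function. Hofbauer and Hopkins also showed that a mixed equilibrium is locally stable under *all* of their smoothings only in games equivalent to zero-sum games. So and Ma [14] study stability under all smoothings with many players, and Du [2] studies stability under *some* myopic dynamic. Here the smoothing is fixed, and we ask how far local stability extends when it does hold.

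The closest precedent for our method is Hofbauer [8], who applied normal forms to the volume-preserving replicator dynamic of $3\times3$ games. With logit choice, that dynamic is the leading term of ours. Instability of the leading term does not bound a basin, however, since departing paths may come back. We need a path that stays nearby without converging. We also need the normal form to be nondegenerate in every dimension and for every admissible density. That turns out to follow from the presence of agents who are indifferent among three actions.

## 2. THE MODEL

Each of finitely many players $i$ has a finite action set $\mathcal A_i$ and a payoff function $g_i$, extended multilinearly to the set $\Sigma$ of mixed profiles. Each player's role is filled by a continuum of agents. An agent of type $\theta_i\in\mathbb R^{\mathcal A_i}$ receives an extra $\varepsilon\theta_i(a)$ from action $a$, and types have density $f_i$.

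Let $\mathcal F$ be the set of profiles $F=(f_i)$ of strictly positive Schwartz densities, with the Schwartz topology. Thus each $f_i$ is smooth, and it and its derivatives decay faster than any power. This is more regularity than is assumed in [3]. Independence across actions is not required.

Let $C_i(v)$ be the distribution of the action that maximizes $v(a)+\theta_i(a)$. Beliefs $x\in\Sigma$ are averages of past play and a prior. With time measured logarithmically, as in [3], they follow

$$\dot x_i=C_i\big(g_i(\cdot,x_{-i})/\varepsilon\big)-x_i. \tag{1}$$

Fix a Nash equilibrium $\sigma$, and label the actions that $i$ uses $0,1,\dots,m_i$. Write $x=(y,u)$, where $y_i\in\mathbb R^{m_i}$ lists the probabilities of actions $1,\dots,m_i$ and $u$ lists those of all unused actions. Then $\sigma=(y^*,0)$. Let $\pi_i(x)\in\mathbb R^{m_i}$ list the payoff differences $g_i(a,x_{-i})-g_i(0,x_{-i})$, and put $D=\partial\pi/\partial y$ at $\sigma$. The diagonal blocks of $D$ are zero.

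The equilibrium is *regular* if unused actions are strictly inferior and $D$ is invertible. In almost every game all equilibria are regular (Harsanyi [7]).

Choice among the used actions is described by the gradient of

$$\varphi_i(v)=\mathrm E\max_{0\le a\le m_i}\big(v_a+\theta_i(a)\big),\qquad v\in\mathbb R^{m_i},\quad v_0=0.$$

All lemmas are proved in the Appendix.

**LEMMA 1.** (a) *The function $\varphi_i$ is smooth, its derivatives of positive order are bounded, and its Hessian is positive definite. Its gradient is a diffeomorphism onto $\{y_i\gg0:\sum_a y_{ia}<1\}$.*

(b) *If $m_i\ge2$, then $\nabla^3\varphi_i(v)\neq0$ for every $v$.*

(c) *Given $v$, any small symmetric changes in $\nabla^2\varphi_i(v)$ and $\nabla^3\varphi_i(v)$ can be produced by a small change of $F$ within $\mathcal F$ that leaves $\nabla\varphi_i(v)$ fixed.*

Define $v_i^0$ by $\nabla\varphi_i(v_i^0)=y_i^*$. Put $P_i=\nabla^2\varphi_i(v_i^0)$ and $P=\operatorname{diag}(P_i)$. Constants in $O(\cdot)$ never depend on $\varepsilon$, and $\asymp$ means that a ratio lies between two positive constants.

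**LEMMA 2.** *Let $\sigma$ be regular. There is a neighborhood $\mathcal N$ of $\sigma$ such that the following hold for small $\varepsilon$.*

(a) *System (1) has a unique steady state $\sigma^\varepsilon=(y^\varepsilon,u^\varepsilon)$ in $\mathcal N$. Moreover, $\sigma^\varepsilon\to\sigma$ and $v^\varepsilon:=\pi(\sigma^\varepsilon)/\varepsilon\to v^0$.*

(b) *If $PD$ has an eigenvalue with positive real part, then $\sigma^\varepsilon$ is unstable.*

(c) *The variables $w=\pi(x)/\varepsilon-v^\varepsilon$ and $\zeta=(u-u^\varepsilon)/\varepsilon$ are coordinates on $\mathcal N$, and $|x-\sigma^\varepsilon|\asymp\varepsilon(|w|+|\zeta|)$. If at most two players mix, then on $\mathcal N$*

$$\dot w=\varepsilon^{-1}D\nabla\Phi(w)-w+O(|\zeta|+\varepsilon^2|w|),\qquad \dot\zeta=-\zeta+O\big(\varepsilon^2(|w|+|\zeta|)\big), \tag{2}$$

*where $\Phi=\sum_i\Phi_i$ and $\Phi_i(w_i)=\varphi_i(v_i^\varepsilon+w_i)-\varphi_i(v_i^\varepsilon)-\nabla\varphi_i(v_i^\varepsilon)\cdot w_i$.*

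When $\sigma^\varepsilon$ is asymptotically stable, its *radius of attraction* is

$$r(\varepsilon)=\inf\{|x-\sigma^\varepsilon| : x\in\Sigma\text{ and the path from }x\text{ does not converge to }\sigma^\varepsilon\}.$$

Otherwise we set $r(\varepsilon)=0$.

A regular equilibrium cannot have exactly one mixing player. When there are two, we call them 1 and 2. Regularity then gives $m_1=m_2=m$ and

$$D=\begin{pmatrix}0&A\\B&0\end{pmatrix}$$

with $A$ and $B$ invertible.

## 3. STRICT, $2\times2$, AND ZERO-SUM EQUILIBRIA

We begin with the cases in which the radius does not vanish. Say that $\sigma$ is *zero-sum on its support* if exactly two players mix and $B=-cA^\top$ for some $c>0$. Equivalently, on the support $cg_1+g_2$ is a function of 1's action plus a function of 2's action. When $m=1$ the condition is $AB<0$. This is the "game of conflict" of [3], and we say that $\sigma$ is of *matching-pennies type*.

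**PROPOSITION 1.** *If a regular equilibrium is strict or zero-sum on its support, then $\liminf_{\varepsilon\to0}r(\varepsilon)>0$ for every $F\in\mathcal F$.*

*Proof.* In the zero-sum case let $H(w)=c\Phi_1(w_1)+\Phi_2(w_2)$, so that $\nabla H\cdot D\nabla\Phi=0$. Convexity and Lemma 1(a) give, uniformly in small $\varepsilon$,

$$H\asymp\min(|w|^2,|w|),\qquad |\nabla H|=O(\min(|w|,1)),\qquad w\cdot\nabla H\ge H.$$

Hence $V=H+\sqrt H$ is uniformly Lipschitz, $V\asymp|w|$, and $w\cdot\nabla V\ge V/2$ for $w\ne0$. In the strict case there is no variable $w$, and we put $V=0$.

By (2), $\dot V\le-V/2+O(|\zeta|+\varepsilon^2|w|)$ at almost all times spent in $\mathcal N$. For a large fixed $k$ and small $\varepsilon$, the quantity $V+k|\zeta|$ therefore decays at rate at least $1/4$. It follows that

$$|x(t)-\sigma^\varepsilon|\le Ce^{-t/4}|x(0)-\sigma^\varepsilon|$$

as long as the path stays in $\mathcal N$. Since $C$ and $\mathcal N$ do not depend on $\varepsilon$, paths starting within a small fixed distance of $\sigma^\varepsilon$ stay in $\mathcal N$ and converge. ∎

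## 4. LARGER SUPPORTS

We first give conditions under which the radius is of order $\varepsilon^{3/2}$. After two examples, we show that stable equilibria satisfy these conditions generically, first for fixed densities and then for a fixed game.

### 4.1. A General Criterion

Suppose that $\sigma$ is regular and exactly two players mix. Let

$$M=-AP_2BP_1.$$

The eigenvalues of $PD$ are $\pm\sqrt{-\lambda}$, where $\lambda$ ranges over the eigenvalues of $M$. By Lemma 2(b), $\sigma^\varepsilon$ is unstable for small $\varepsilon$ unless all of the $\lambda$ are real and positive.

Let $m\ge2$. Call $\sigma$ *elliptic* if the eigenvalues of $M$ are $\lambda_j=\omega_j^2$ with $\omega_j>0$, and $\sum_jn_j\omega_j\ne0$ for all integer vectors with $0<\sum_j|n_j|\le4$. In particular, the $\lambda_j$ are distinct.

Put $\Lambda=\operatorname{diag}(\lambda_j)$. Let $E_1$ be a real matrix of eigenvectors of $M$, and let $E_2=(AP_2)^{-1}E_1$. Then

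$$AP_2E_2=E_1,\qquad BP_1E_1=-E_2\Lambda. \tag{3}$$

Consider the symmetric bilinear maps

$$Q_i(p,q)=\tfrac12P_i^{-1}\nabla^3\varphi_i(v_i^0)(p,q,\cdot)\in\mathbb R^m.$$

Write $T^j_{kl}$ for the components of $Q_1$ in the basis $E_1$. That is, $T^j_{kl}$ is the $j$th coordinate of $E_1^{-1}Q_1(E_1e_k,E_1e_l)$, where the $e_k$ are the unit vectors. Write $U^j_{kl}$ for the components of $Q_2$ in the basis $E_2$. Let $b$ be the $m\times m$ matrix whose $k$th column is

$$\sum_{j\ne l}d^k_{jl}\,\lambda_jT^j_{kl}U^l_{kj}\,(e_j-e_l), \tag{4}$$

where the sum is over ordered pairs and

$$d^k_{jl}=\frac{\lambda_k(\lambda_j+\lambda_l-\lambda_k)}{\lambda_j^2+\lambda_k^2+\lambda_l^2-2(\lambda_j\lambda_k+\lambda_k\lambda_l+\lambda_l\lambda_j)}.$$

The denominator vanishes only when one of $\omega_j,\omega_k,\omega_l$ is the sum of the other two. Note that $d^k_{jl}=d^k_{lj}$ and $d^k_{kl}=\lambda_k/(\lambda_l-4\lambda_k)$.

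The *interaction matrix* $\Gamma$ has entries $\Gamma_{jk}=4b_{jk}$ for $j\neq k$ and $\Gamma_{kk}=2b_{kk}$. Each column of $b$ sums to zero, so

$$\sum_j\Gamma_{jk}=-\Gamma_{kk}. \tag{5}$$

**LEMMA 3.** *Let $\sigma$ be elliptic. For small $\varepsilon$ there is a change of coordinates $w\mapsto z\in\mathbb C^m$ on a fixed neighborhood of zero, fixing zero and uniformly bi-Lipschitz, such that*

$$\dot z_j=\frac1\varepsilon\Big(\mathrm i\,\omega_j^\varepsilon+\sum_kc^\varepsilon_{jk}|z_k|^2\Big)z_j-z_j+O\Big(\frac{|z|^4}{\varepsilon}+|z|^2+\varepsilon^2|z|+|\zeta|\Big). \tag{6}$$

*Here $\omega_j^\varepsilon$ is real and $\operatorname{Re}c^\varepsilon_{jk}\to\Gamma_{jk}$.*

Call $\Gamma$ *nondegenerate* if the following conditions hold for every nonempty $S\subseteq\{1,\dots,m\}$.

* (N1) The principal submatrix $\Gamma_{SS}$ is invertible. Let $I^S$ be the vector equal to $\Gamma_{SS}^{-1}\mathbf 1$ on $S$ and to zero elsewhere.
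* (N2) No two eigenvalues of $J^S=(I^S_j\Gamma_{jk})_{j,k\in S}$, distinct or not, sum to zero.
* (N3) $(\Gamma I^S)_j\ne1$ for all $j\notin S$.

Each condition says that a rational function of $\Gamma$ is nonzero. For (N2) the function is $\det(J^S\otimes\mathrm{Id}+\mathrm{Id}\otimes J^S)$. Multiplying the columns of $\Gamma$ by nonzero numbers does not affect the conditions. Rescaling the $k$th eigenvector by $s$ multiplies column $k$ by $s^2$, so the choice of $E_1$ is immaterial.

**PROPOSITION 2.** *Suppose that $\sigma$ is elliptic and $\Gamma$ is nondegenerate.*

(a) *For small $\varepsilon$, $\sigma^\varepsilon$ is asymptotically stable and $r(\varepsilon)\asymp\varepsilon^{3/2}$. Some path in $\Sigma$ satisfies $|x(t)-\sigma^\varepsilon|\asymp\varepsilon^{3/2}$ for all $t\ge0$.*

(b) *For every $L>1$ and $\alpha>0$ there are $C,\delta>0$ with the following property. If $C\varepsilon^{3/2}\le\rho\le\delta\varepsilon$, then a path whose initial point is drawn uniformly from $\{x\in\Sigma:|x-\sigma^\varepsilon|\le\rho\}$ reaches a distance greater than $L\rho$ from $\sigma^\varepsilon$ with probability at least $1-\alpha$.*

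*Proof.* Put $z=\sqrt\varepsilon Z$, $\zeta=\sqrt\varepsilon\chi$, and $I_j=|Z_j|^2$. Then $|x-\sigma^\varepsilon|\asymp\varepsilon^{3/2}(|Z|+|\chi|)$. Uniformly on bounded sets, (2) and (6) give

$$\dot Z_j=\big(\mathrm i\,\Omega_j+(\Gamma I)_j-1\big)Z_j+O(|\chi|)+o(1)|Z|,\qquad \dot\chi=-\chi+o(1)(|Z|+|\chi|), \tag{7}$$

where $\Omega_j$ is a real function of $\varepsilon$ and $I$.

*Step 1: The lower bound.* There are constants $k,\delta_0>0$ such that, for small $\varepsilon$, we have $d|Z|/dt\le-|Z|/2+k|\chi|$ whenever $|Z|+2k|\chi|\le\delta_0$. In this region $|Z|+2k|\chi|$ decays exponentially. This proves asymptotic stability and the lower bound on $r(\varepsilon)$.

*Step 2: Balancing amplitudes.* We claim that the Lotka–Volterra system

$$\dot I_j=2I_j\big((\Gamma I)_j-1\big) \tag{8}$$

has a rest point $I^*\ge0$ other than zero. If some $\Gamma_{kk}>0$, take $I^*=e_k/\Gamma_{kk}$.

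Otherwise (N1) makes every $\Gamma_{kk}$ negative, and by (5) every column of $\Gamma$ has a positive sum. We use the familiar link between such systems and games [11]. Let $q$ be a symmetric Nash equilibrium of the symmetric game with matrix $\Gamma$, and let $\gamma$ be its payoff. Then $(\Gamma q)_j\le\gamma$, with equality if $q_j>0$. Moreover $m\gamma\ge\sum_j(\Gamma q)_j>0$. Take $I^*=q/\gamma$.

*Step 3: A path that does not converge.* We apply Ważewski's retraction argument [16]. Let $S$ be the support of $I^*$, so that $I^*=I^S$. Consider paths with $\chi(0)=0$. As long as $Z$ remains bounded, (7) gives $\chi=o(1)$ uniformly in time. Hence $I$ obeys (8) up to a uniformly small error.

Let $h=(I_j-I_j^*)_{j\in S}$ and, for $j\notin S$, let $\beta_j=(\Gamma I^*)_j-1$. When $h$ and the $Z_j$ with $j\notin S$ are $O(\delta)$,

$$\dot h=2J^Sh+O(\delta^2)+o(1),\qquad \frac{d}{dt}|Z_j|^2=2\beta_j|Z_j|^2+O(\delta^3)+o(1)\quad(j\notin S).$$

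By (N2), $J^S$ has no eigenvalue on the imaginary axis. By (N3), each $\beta_j$ is nonzero. Let $X^+$ consist of the unstable component of $h$ and the $Z_j$ with $\beta_j>0$. Let $X^-$ consist of the stable component of $h$ and the $Z_j$ with $\beta_j<0$. In suitable Euclidean norms there is a $\kappa>0$ such that

$$\pm\frac d{dt}|X^\pm|^2\ge\kappa|X^\pm|^2-O(\delta^3)-o(1)$$

on the block $|X^+|\le\delta$, $|X^-|\le\delta$. Choose $\delta$ small, so that in particular $I_j\ge I_j^*/2$ on the block, and then take $\varepsilon$ small. The quantity $|X^-|$ cannot rise to $\delta$, and $|X^+|$ has a strictly positive derivative whenever it equals $\delta$.

Now consider the initial points with

$$|X^+|\le\delta,\qquad X^-=0,\qquad Z_j\text{ real and positive for }j\in S,\qquad\chi=0.$$

They form a closed ball parametrized by $X^+$. They lie in $\Sigma$, since $u=u^\varepsilon$ and $y$ is close to $y^*$. Suppose all their paths reached $|X^+|=\delta$. The first hitting time would be continuous, because the crossing is transversal. The value of $X^+$ at that time would then retract the ball onto its boundary, which is impossible. So some path stays in the block forever. Along it $|Z|\asymp1$, which proves (a).

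*Step 4: Proof of* (b). It suffices to show that the probability of staying within $L\rho$ tends to zero along any sequence with $\rho/\varepsilon\to0$ and $\rho/\varepsilon^{3/2}\to\infty$. Now write $z=(\rho/\varepsilon)Z$ and $I_j=|Z_j|^2$, and use the time $s=t\rho^2/\varepsilon^3$. On paths that stay within $L\rho$, the sum $\sum_jI_j$ is at most some constant $L'$, and $\zeta=O(\rho/\varepsilon)$. By (6), these paths satisfy

$$dI_j/ds=2I_j(\Gamma I)_j \tag{9}$$

up to an error $o(1)$.

Let $Y_\tau$ be the compact set of $I\ge0$ whose solutions of (9) satisfy $\sum_jI_j\le L'+1$ for $0\le s\le\tau$. The set $Y=\bigcap_\tau Y_\tau$ is forward invariant, and (9) has zero divergence by (5). If $Y$ had positive measure, Poincaré's theorem would give a recurrent point with all coordinates positive. But if $n^\top=\mathbf 1^\top\Gamma^{-1}$, then $\sum_jn_j\log I_j$ has derivative $2\sum_jI_j>0$. Hence $Y$ is null, and the measure of $Y_\tau$ tends to zero as $\tau\to\infty$.

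Fix $\tau$. By Gronwall's inequality, far enough along the sequence every path that stays within $L\rho$ has $I(0)\in Y_\tau$. The set of initial points has volume of order $\rho^{\dim\Sigma}$. So $Z(0)$, and therefore $I(0)$, has a uniformly bounded density. Letting $\tau\to\infty$ completes the proof. ∎

*Remarks.*

1. The path in part (a) has no limit, since $\sigma^\varepsilon$ is the only nearby steady state. Consequently the distribution of play does not converge along it either.
2. If $v^0\ne0$, then $|\sigma^\varepsilon-\sigma|\asymp\varepsilon$. The radius of attraction is then much smaller than the distance from the purified equilibrium to the equilibrium that it purifies.

### 4.2. Two Examples

The first example supplies test matrices for the genericity proofs. Write $k^+=k+1$ for $k<m$, and let $m^+$ be either $1$ or $m-1$. The corresponding *test matrix* has $k$th column $e_k-2e_{k^+}$.

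**EXAMPLE 1.** *For each nonempty $S$, one of the two test matrices satisfies* (N1)–(N3) *at $S$.*

If $S$ is a proper subset, take $m^+=1$. Then $(\Gamma I)_j=I_j-2I_{j-1}$, with indices modulo $m$. After a cyclic reordering, $\Gamma_{SS}$ is triangular with unit diagonal. The numbers $I_j^S=1+2I^S_{j-1}$, $j\in S$, are positive and are the eigenvalues of $J^S$. For $j\notin S$ we have $(\Gamma I^S)_j\le0$.

If $S$ is the full set, take $m^+=m-1$ and put $q=2^{m-2}-1$. The matrix is block triangular and invertible, and

$$I^S_k=2^k-1\quad(k\le m-2),\qquad I^S_{m-1}=-1-\tfrac23q,\qquad I^S_m=-1-\tfrac43q.$$

The eigenvalues of $J^S$ are $I_1^S,\dots,I_{m-2}^S\in(0,q]$ and those of a $2\times2$ block with trace $-2-2q$ and negative determinant. So exactly one eigenvalue is negative, and it exceeds all the others in modulus. This gives (N2), and (N3) is vacuous.

The second example shows how abruptly the conclusion for zero-sum games can fail.

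**EXAMPLE 2.** *In the game below, let $F\in\mathcal F$ make each player's perturbations independent and identically distributed across actions. If $0<c<3$, the uniform equilibrium has $r(\varepsilon)\asymp\varepsilon^{3/2}$.*

| | R | P | S |
|---|---|---|---|
| **R** | $0,\ 0$ | $-1,\ 1+c$ | $1,\ -1-c$ |
| **P** | $1,\ -1$ | $0,\ 0$ | $-1,\ 1$ |
| **S** | $-1,\ 1$ | $1,\ -1-c$ | $0,\ c$ |

At $c=0$ this is rock–paper–scissors, where all paths converge for every $\varepsilon$ [9, 10].

Let $\varpi=e^{2\pi\mathrm i/3}$. Identify payoff vectors modulo constants, and also displacements of probability, with $\mathbb C$ through $v\mapsto v_R+\varpi v_P+\varpi^2v_S$. Each choice function commutes with conjugation and with multiplication by $\varpi$. Hence $P_i$ is a positive scalar, and $Q_i(p,q)$ is a real multiple of $\bar p\bar q$. The multiple is nonzero by Lemma 1(b).

The map $A$ is multiplication by $\mathrm i\sqrt3$. The real-linear map $A^{-1}B$ sends $1$ to $1+c$ and fixes $\varpi$. Thus $M$ has eigenvectors $1$ and $\varpi$, with $\omega_1/\omega_2=\sqrt{1+c}\in(1,2)$, and $\sigma$ is elliptic. The basis $E_2$ is a real multiple of $(\mathrm i,\mathrm i\varpi)$.

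Since $\bar\varpi^2=\varpi$ and $\bar\varpi=-1-\varpi$, we have $T^2_{11}=T^1_{22}=0$, while $T^1_{12}$ and $T^2_{12}$ are nonzero. For $p=\mathrm i$ and $p=\mathrm i\varpi$, the vector $\bar p^2$ is not a real multiple of $p$, so $U^2_{11}$ and $U^1_{22}$ are nonzero. By (4), both columns of $b$ are nonzero multiples of $e_1-e_2$. The two test matrices coincide when $m=2$, and $\Gamma$ is obtained from this matrix by rescaling columns. Example 1 and Proposition 2 now apply.

### 4.3. How Common Is a Vanishing Radius?

We now prove the main result. It makes no genericity assumption on the densities.

**PROPOSITION 3.** *Fix the players, their action sets, and any $F\in\mathcal F$. For Lebesgue-almost every game, each Nash equilibrium $\sigma$ is regular and the following hold.*

(a) *If $\sigma$ is strict or of matching-pennies type, then $\liminf_{\varepsilon\to0}r(\varepsilon)>0$.*

(b) *If exactly two players mix, each over at least three actions, and all eigenvalues of $M$ are real and positive, then both conclusions of Proposition 2 hold. In particular, $r(\varepsilon)\asymp\varepsilon^{3/2}$.*

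(c) *In every other case, $\sigma^\varepsilon$ is unstable for all small $\varepsilon$.*

*Proof.* Part (a) follows from Proposition 1. If two players mix, $m=1$, and $AB>0$, then $M<0$ and $\sigma^\varepsilon$ is unstable. For the remaining cases we first fix $\sigma$, which fixes the $P_i$ and $Q_i$, and let $D$ vary.

*Step 1: Three or more players mix.* The trace of $PD$ is zero. If no eigenvalue has positive real part, then all are purely imaginary, and so $\operatorname{tr}\big((PD)^3\big)=0$. This polynomial in $D$ is not identically zero, since $PD$ can be the adjacency matrix of a directed three-cycle through three different players. For almost every $D$, Lemma 2(b) therefore applies.

*Step 2: Two players mix and $m\ge2$.* We show that for almost every $(A,B)$ at which $M$ has positive eigenvalues, $\sigma$ is elliptic and $\Gamma$ is nondegenerate.

Repeated eigenvalues occur on a null set. By (3), the remaining pairs are parametrized by arbitrary invertible $E_1,E_2$ and distinct positive $\lambda_j$. Locally these parameters amount to $(A,B)$ together with the lengths of the eigenvectors, which are immaterial. So it suffices to treat almost every $(E_1,E_2,\lambda)$.

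Ellipticity holds for almost every $\lambda$. The entries of $\Gamma$ are rational in the parameters, so (N1)–(N3) hold at $S$ almost everywhere if they hold at one parameter value. They are also open conditions, unaffected by rescaling columns. By Example 1, it is enough to approximate each test matrix by matrices $\Gamma$ with rescaled columns.

We first choose the bases so that

$$T^k_{k\,k^+}\ne0\quad\text{and}\quad U^{k^+}_{kk}\ne0\qquad\text{for all }k. \tag{10}$$

Each entry is a rational function of the basis, so we need only check that none vanishes identically. Let $l\neq k$.

* If $T^k_{kl}=0$ in every basis, then $Q_1(p,q)$ is a multiple of $q$ whenever $p$ and $q$ are independent. By symmetry it is also a multiple of $p$. Hence $Q_1=0$, contrary to Lemma 1(b).
* If $U^l_{kk}=0$ in every basis, then $Q_2(p,p)$ is always a multiple of $p$. The cubic form $\nabla^3\varphi_2(v_2^0)(p,p,p)$ then has gradient parallel to $P_2p$, so it is constant on the connected ellipsoid $p^\top P_2p=1$. Being odd, it is zero, again contrary to Lemma 1(b).

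Next replace $E_2$ by $E_2\operatorname{diag}(t)$ with $t\gg0$. This multiplies $U^l_{kj}$ by $t_kt_j/t_l$. Holding $t$ fixed, let $\lambda$ approach $(4,4^2,\dots,4^m)$ through elliptic values. In the limit $\omega_j=2^j$, and the only way for a frequency to be a sum of two frequencies is $\omega_{k+1}=2\omega_k$.

In column $k<m$ of (4), the only unbounded terms are therefore those with $\{j,l\}=\{k,k+1\}$. Their sum is

$$\frac{\lambda_k}{\lambda_{k+1}-4\lambda_k}\left[\lambda_kT^k_{k,k+1}U^{k+1}_{kk}\frac{t_k^2}{t_{k+1}}-\lambda_{k+1}T^{k+1}_{kk}U^k_{k,k+1}t_{k+1}\right](e_k-e_{k+1}).$$

By (10), the bracket has a nonzero limit for all but at most one value of $t_k/t_{k+1}$. If $t$ avoids these values, the rescaled column $k$ tends to $e_k-e_{k+1}$.

Column $m$ has a finite limit, whose $(j,l)$ term is a constant times $t_mt_j/t_l$. Now let $t_m\to\infty$ and $t_{m^+}\to0$, keeping the other coordinates fixed and avoiding the exceptional ratios. The term $(j,l)=(m,m^+)$ has a nonzero coefficient by (10), and it dominates all the others. So the rescaled column $m$ tends to $e_m-e_{m^+}$.

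A column $e_k-e_{k^+}$ of $b$ gives the column $2(e_k-2e_{k^+})$ of $\Gamma$. We have therefore obtained the required approximation.

*Step 3: From matrices to games.* We use a parametrization like that of Kohlberg and Mertens [12]. Fix the supports. Write a game as $g^\circ+\beta$, where $\beta$ pays each player $i$ a constant bonus for each of the actions $1,\dots,m_i$, and $g^\circ$ lies in a complementary subspace. Given $g^\circ$ and a profile $\sigma$ with these supports, exactly one $\beta$ makes $\pi(\sigma)=0$. The resulting map $(g^\circ,\sigma)\mapsto g^\circ+\beta$ is smooth between spaces of equal dimension, so it takes null sets to null sets.

For fixed $\sigma$, the matrix $D$ is a linear function of $g^\circ$. Every matrix with zero diagonal blocks is attained, for example by payoffs that are sums of two-player terms. The properties obtained in Steps 1 and 2 are open in $(g^\circ,\sigma)$, so the exceptional set is measurable. Its sections at fixed $\sigma$ are null, so it is null by Fubini's theorem. Discard its image for each of the finitely many supports, together with the games that have an irregular equilibrium. Lemma 2(b) and Proposition 2 give the result for all remaining games. ∎

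*Remarks.*

1. For every $F\in\mathcal F$ and $m\ge2$, case (b) occurs in a positive-measure set of $(m+1)\times(m+1)$ games. Indeed, (3) produces totally mixed equilibria at which $M$ has distinct positive eigenvalues, and this property survives small changes in payoffs.
2. For $m=2$, the three stability conditions in Proposition 3 of [3] say exactly that $M$ has distinct positive eigenvalues. Step 2 holds for each fixed $\sigma$, so it also covers the Monte Carlo design of [3], in which the equilibrium is uniform. For densities in $\mathcal F$, almost every stable draw in that experiment has $r(\varepsilon)\asymp\varepsilon^{3/2}$.

### 4.4. Games That Are Not Zero-Sum

Proposition 3 does not say whether a particular game is exceptional. If we fix the game and vary the densities, there is an exact answer.

**PROPOSITION 4.** *Let $\sigma$ be a regular equilibrium in which exactly two players mix, and suppose that it is not zero-sum on its support. For an open dense set of $F\in\mathcal F$, either $\sigma^\varepsilon$ is unstable for all small $\varepsilon$ or $r(\varepsilon)\asymp\varepsilon^{3/2}$.*

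*Proof.* Put $R=AP_2A^\top$ and $K=-(A^\top)^{-1}B$, so that $M=RKP_1$. By assumption, $K$ is not a positive scalar matrix. If it is a negative one, then $M$ has negative eigenvalues for every $F$. So assume that $K$ is not scalar, which implies $m\ge2$.

The set of $F$ for which $M$ has an eigenvalue outside $(0,\infty)$ is open, since $M$ is invertible. So is the set on which Proposition 2 applies. It remains to show that the second set meets any nonempty open set on which all eigenvalues are positive. Within such a set, Lemma 1(c) lets us make arbitrary small symmetric changes in $R$, $P_1$, and the third derivatives.

*Step 1: Ellipticity.* Form the product of $\sum_jn_j\omega_j$ over all integer vectors with $0<\sum_j|n_j|\le4$. It is symmetric in the $\omega_j$ and even in each, so it is a polynomial in the symmetric matrices $R$ and $P_1$.

By Taussky and Zassenhaus [15], every real square matrix is conjugate to its transpose through an invertible real symmetric matrix. Hence $R_0K$ is symmetric for some invertible symmetric $R_0$. Multiplying $R_0K$ by symmetric matrices with the same eigenvectors produces any real spectrum. The polynomial is therefore not identically zero, and a small change makes $\sigma$ elliptic.

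*Step 2: Coupling the modes.* Let $\ell_j^\top$ be the rows of $E_1^{-1}$, which are left eigenvectors of $M$. We arrange that $\ell_k^\top R\ell_j\ne0$ for all $j\ne k$. These conditions are open, so we may treat one pair at a time. The eigenvector equations can be written

$$R\ell_j=s_j,\qquad P_1K^\top s_j=\lambda_j\ell_j. \tag{11}$$

We use an elementary fact. A symmetric matrix can send a nonzero vector to any vector. It can send independent vectors $p_1,p_2$ to $q_1,q_2$ if and only if $p_1\cdot q_2=p_2\cdot q_1$. In both cases, small compatible changes in the vectors require only small changes in the matrix.

Since $K$ is not scalar, we can move $s_k$ slightly so that $s_k$ and $K^\top s_k$ are independent. We keep $R$, put $\ell_k=R^{-1}s_k$, and adjust $P_1$ to preserve (11) for $k$. Recompute the other eigenvalues and eigenvectors.

Now hold $s_j,s_k,\lambda_j,\lambda_k$ fixed, and move $\ell_j,\ell_k$ by small vectors $\delta_j,\delta_k$. Nearby symmetric matrices $R$ and $P_1$ satisfy (11) for both indices provided that

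$$\delta_j\cdot s_k=\delta_k\cdot s_j,\qquad\lambda_j\,\delta_j\cdot K^\top s_k=\lambda_k\,\delta_k\cdot K^\top s_j.$$

By independence, these equations have a small solution $\delta_j$ for every small $\delta_k$. We can therefore make $\ell_k\cdot s_j$ nonzero.

*Step 3: Third derivatives.* Fix $P_1$ and $P_2$. Let $\tau$ and $\upsilon$ be the symmetric tensors $\frac12\nabla^3\varphi_1(v_1^0)$ and $\frac12\nabla^3\varphi_2(v_2^0)$ in the bases $E_1$ and $E_2$. Then

$$T^j_{kl}=\sum_nW_{jn}\tau_{nkl},\qquad U^j_{kl}=\sum_n\widehat W_{jn}\upsilon_{nkl},$$

where $W=(E_1^\top P_1E_1)^{-1}$ and $\widehat W=(E_2^\top P_2E_2)^{-1}$. By (3), $\widehat W_{jk}=\ell_j^\top R\ell_k$, which is nonzero.

The matrix $\Gamma$ is polynomial in $(\tau,\upsilon)$. By Example 1, it is nondegenerate for a dense set of tensors if both test matrices lie in its range. Take $\upsilon_{kkk}=1$ for each $k$, with all other entries zero. Column $k$ of $b$ becomes

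$$\sum_{l\ne k}d^k_{kl}\lambda_k\widehat W_{lk}\,T^k_{kl}\,(e_k-e_l).$$

It thus suffices to show that the $T^k_{kl}$, $k\ne l$, are linearly independent functions of $\tau$. At $\tau=\xi\otimes\xi\otimes\xi$ they equal $(W\xi)_k\xi_k\xi_l$. Suppose a combination with coefficients $c_{kl}$ vanishes. Restricting $\xi$ to the $(k,l)$ coordinate plane gives $c_{kl}(W\xi)_k+c_{lk}(W\xi)_l=0$ on that plane. Since $W$ is positive definite, $c_{kl}=c_{lk}=0$. ∎

Propositions 1 and 4 give a dichotomy for regular equilibria of two-player games. If the equilibrium is strict or zero-sum on its support, its radius stays away from zero for all densities in $\mathcal F$. Otherwise its radius tends to zero for an open dense set of them.

## 5. CONCLUSION

Small payoff heterogeneity can make a complicated mixed equilibrium locally stable. In almost every game, however, the error in beliefs that this stability is sure to correct shrinks faster than the heterogeneity itself. For the densities considered here, only strict and matching-pennies equilibria generically withstand a fixed error as purification becomes exact.

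Three limits of the analysis should be kept in mind. First, the results concern small $\varepsilon$, and substantial heterogeneity may well support complicated mixing. Second, a path that leaves the neighborhood of an equilibrium may later return and converge, so the volume of the whole basin remains to be determined. Third, we have studied the deterministic large-population process. In a finite population, sampling noise would have to be compared with the radius $\varepsilon^{3/2}$, and it would be useful to know how this affects the time needed for play to settle.

## APPENDIX

### Proof of Lemma 1

Drop the index $i$, and let $\bar\varphi(v_0,\dots,v_m)=\mathrm E\max_a(v_a+\theta(a))$. This is a Lipschitz function convolved with a positive Schwartz density. Hence it is smooth, with bounded derivatives of every positive order.

The derivative $\partial_a\bar\varphi$ is the integral of the density over the region where $\theta(b)<\theta(a)+v_a-v_b$ for all $b\neq a$. Let $a,b,c$ be distinct, and differentiate the limits of integration. We find that $-\partial_a\partial_b\bar\varphi$ integrates the density over the types for which $a$ and $b$ tie for best. Likewise, $\partial_a\partial_b\partial_c\bar\varphi$ integrates it over the types for which $a$, $b$, and $c$ tie for best. Both integrals are positive. Since $\bar\varphi(v)=v_0+\varphi(v_1-v_0,\dots,v_m-v_0)$, part (b) follows.

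The Hessian of $\bar\varphi$ has zero row sums and negative off-diagonal entries. Deleting row and column $0$ therefore leaves a positive definite matrix. Let $\mu(v)=\max(0,v_1,\dots,v_m)$. The difference $\varphi-\mu$ is bounded, so $\varphi(v)-y\cdot v$ attains a minimum for every $y$ in the open simplex. With strict convexity and the inverse function theorem, this gives (a).

For (c), add to $f$ a smooth compactly supported function $h$ with integral zero. Small multiples of $h$ preserve positivity. It suffices to show that the linear map from $h$ to the changes in the derivatives of $\varphi$ at $v$, of orders one through three, is onto.

The image of $h$ under $\theta\mapsto(\theta(a)-\theta(0))_{a=1}^m$ can be any test function with integral zero. If the map were not onto, some nonzero constant-coefficient differential operator $\mathcal L$ would therefore make the distribution $\mathcal L\mu$ constant. But $1-\sum_a\partial_a\mu$ is the indicator of the negative orthant, so $\partial_1\cdots\partial_m\sum_a\partial_a\mu$ is plus or minus the Dirac mass. Then $\mathcal L$ annihilates the Dirac mass, which forces $\mathcal L=0$. ∎

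### Proof of Lemma 2

By regularity, $(\pi,u)$ is a bi-Lipschitz coordinate system on a small closed ball $\mathcal N$ around $\sigma$ in the affine hull of $\Sigma$. We may assume that on $\mathcal N$ the probabilities of used actions are bounded away from zero, and that every unused action is worse than action $0$ by at least some $\gamma>0$. Write $\varphi=\sum_i\varphi_i$, and write (1) as

$$\dot y=\nabla\varphi(\pi/\varepsilon)-y+\iota_1(x),\qquad\dot u=-u+\iota_2(x).$$

Each component of $\iota=(\iota_1,\iota_2)$ has the form $\int\kappa(v+\theta)f_i(\theta)\,d\theta$, with $v=g_i(\cdot,x_{-i})/\varepsilon$ and $|\kappa|\le1$. The integrand vanishes unless an unused action is chosen, which requires $|\theta|\ge\gamma/(2\varepsilon)$. Derivatives in $v$ can be moved onto $f_i$. Thus $\iota=O(\varepsilon^n)$ in the $C^1$ norm for every $n$.

(a) At any steady state in $\mathcal N$, $u=O(\varepsilon^n)$, and $v=\pi/\varepsilon$ is bounded by Lemma 1(a). Regard $y$ as a function $y(\pi,u)$. On compact sets of $(v,u)$, the steady-state equations converge in $C^1$ to

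$$\nabla\varphi(v)=y(0,u),\qquad u=0.$$

These have the unique solution $(v^0,0)$, and their Jacobian there is invertible. The inverse function theorem gives (a). By (1), the steady state is a profile of choice probabilities, so it lies in the interior of $\Sigma$.

(b) Multiplied by $\varepsilon$, the Jacobian of (1) at $\sigma^\varepsilon$ converges to a block triangular matrix with diagonal blocks $PD$ and $0$. For small $\varepsilon$ it therefore has an eigenvalue with positive real part.

(c) The statement about coordinates follows from the choice of $\mathcal N$. Put $d=|w|+|\zeta|$. Subtracting the steady-state equations gives

$$\dot y=\nabla\Phi(w)-(y-y^\varepsilon)+O(\varepsilon^3d),\qquad\dot u=-\varepsilon\zeta+O(\varepsilon^3d).$$

In particular, $\dot y=O(\min(1,d))$. If at most two players mix, then $\pi=D(y-y^*)+\psi(y,u)$ for a polynomial $\psi$ with $\psi(y,0)=0$. Hence $\partial_y\psi=O(|u|)=O(\varepsilon|\zeta|+\varepsilon^3)$. It follows that both $d\psi/dt$ and $\psi(y,u)-\psi(y^\varepsilon,u^\varepsilon)$ are $O(\varepsilon|\zeta|+\varepsilon^3d)$. Substituting these estimates into

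$$\varepsilon\dot w=D\dot y+d\psi/dt,\qquad \varepsilon w=D(y-y^\varepsilon)+\psi(y,u)-\psi(y^\varepsilon,u^\varepsilon)$$

gives (2). ∎

### Proof of Lemma 3

We carry out the standard normal form reduction (see [5]) and compute its coefficients. Evaluate $P_i$ and $Q_i$ at $v_i^\varepsilon$ instead of $v_i^0$. The resulting matrix $M$ is real and close to its limit. Its eigenvalues therefore remain positive and satisfy the nonresonance condition, and its eigenvectors can be chosen to converge. We suppress $\varepsilon$ in the notation.

Put $w_1=E_1\xi$ and $w_2=E_2\eta$. By (3), the vector field $D\nabla\Phi$ becomes

$$\xi'=\eta+U(\eta,\eta)+U_3(\eta)+\cdots,\qquad\eta'=-\Lambda\big(\xi+T(\xi,\xi)+T_3(\xi)+\cdots\big).$$

Here $U_3$ and $T_3$ are real cubic maps, and the omitted terms are uniformly of fourth order.

Let $s_j=(\xi_j-\mathrm i\eta_j/\omega_j)/2$, $s_{-j}=\bar s_j$, and $\omega_{-j}=-\omega_j$. Then $\xi_j=s_j+s_{-j}$ and $\eta_j=\mathrm i\omega_j(s_j-s_{-j})$. Indices on $T$ and $U$ are read in absolute value. For signed indices we have

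$$s_a'=\mathrm i\omega_as_a+\sum_{p,q}N^a_{pq}s_ps_q+\cdots,\qquad N^a_{pq}=\tfrac12\big(\mathrm i\omega_aT^a_{pq}-\omega_p\omega_qU^a_{pq}\big).$$

The cubic coefficients, which come from $U_3$ and $T_3$, are purely imaginary.

Substitute $s=z+h(z,z)$, where

$$h^a_{pq}=\frac{N^a_{pq}}{\mathrm i(\omega_p+\omega_q-\omega_a)}.$$

This removes the quadratic terms and adds $2N(z,h(z,z))$ to the cubic terms. By nonresonance, a further cubic substitution removes every cubic monomial in equation $j$ other than the $z_j|z_k|^2$. It leaves the coefficients $c_{jk}$ of those monomials unchanged. Both substitutions respect conjugation and have uniformly bounded coefficients. They turn the term $-w$ in (2) into $-z+O(|z|^2)$. This proves (6), and it remains to identify $\operatorname{Re}c_{jk}$.

For $j\ne k$,

$$\operatorname{Re}c_{jk}=4\operatorname{Re}\sum_{l=\pm1,\dots,\pm m}\big(N^j_{-k,l}h^l_{jk}+N^j_{kl}h^l_{j,-k}+N^j_{jl}h^l_{k,-k}\big). \tag{12}$$

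For $j=k$ the factor 4 is replaced by 2. For $l>0$ and $\nu=\omega_p+\omega_q$, direct multiplication gives

$$\operatorname{Re}\big(N^j_{al}h^l_{pq}+N^j_{a,-l}h^{-l}_{pq}\big)=\frac{\nu}{2(\lambda_l-\nu^2)}\big(\omega_j\omega_p\omega_qT^j_{al}U^l_{pq}+\omega_a\lambda_lU^j_{al}T^l_{pq}\big).$$

The third term in (12) has $\nu=0$ and contributes nothing. The first two have $(p,q,a)=(j,\pm k,\mp k)$. Together they contribute

$$\frac{\omega_k}2\left[\frac{\omega_j+\omega_k}{\lambda_l-(\omega_j+\omega_k)^2}-\frac{\omega_j-\omega_k}{\lambda_l-(\omega_j-\omega_k)^2}\right]\big(\lambda_jT^j_{kl}U^l_{kj}-\lambda_lT^l_{kj}U^j_{kl}\big).$$

Over a common denominator, the factor in front of the last parenthesis equals $d^k_{jl}$. The sum over $l>0$ is therefore the $j$th coordinate of (4). Letting $\varepsilon\to0$ gives $\operatorname{Re}c_{jk}\to\Gamma_{jk}$. ∎
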